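# Mixed Integer Linear Programmes over a Simplicial Cone: the General Solution and a Sharp Subdeterminant Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Mixed Integer Linear Programme over a Cone (MILPC) with a square nonsingular integer matrix, an integer right-hand side and a unique Linear Programming (LP) optimum. Williams expressed its solution as a finite minimum over integer correction terms. When some variables are real, fractional correction terms are needed, and we give a general solution which includes them. We then determine the subdeterminant bound up to which it can be evaluated efficiently. If all subdeterminants are at most 2 in absolute value, the MILPC is solvable in polynomial time, for any numbers of integer and real variables. If they are at most 3, it is NP-hard. In contrast, the pure integer problem over such a cone is polynomial for every fixed bound.

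## 1 Introduction

If we keep only the constraints which define an optimal basis of an LP, and restore the integrality conditions, we obtain a MILPC:

$$\mathbf{M1}:\quad \text{Min } z=cx\quad\text{subject to}\quad Ax\ge b,\qquad x_j\in\mathbb Z\ (j\in J_1),\quad x_j\in\mathbb R\ (j\in J_2).$$

Here $A$ is a nonsingular $n\times n$ integer matrix, $b$ is integer and $c$ is rational. We assume $\lambda=cA^{-1}>0$, so that the LP optimum is unique and has value $\lambda b$. Put $k=|J_1|\ge1$ and $d=|J_2|$. Let $\Delta$ be the largest absolute value of a subdeterminant of $A$.

For $d=0$ this is Gomory's group problem [8], a shortest path problem on $|\det A|$ nodes. Williams [18, Theorem 6] uses projection to write the solution as $x=A^{-1}(b+u)$, where the *correction terms* $u_i$ are bounded integers subject to congruences. That theorem is stated for mixed problems also, but integer correction terms are then insufficient (Section 2). Wolsey [19] and Blair [2] reduce mixed problems to pure ones. Their reductions are not in general of polynomial size, even for fixed $\Delta$. The recent algorithm in [12] for general mixed problems is exponential in $k$.

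For pure integer programmes with $\Delta\le2$, over any polyhedron, Artmann, Weismantel and Zenklusen [1] give a polynomial algorithm, building on Veselov and Chirkov [17]. The case of fixed $\Delta\ge3$ is open (see [7]). Brand et al. [3] ask how such tractable classes behave when real variables are admitted. Conforti et al. [4] prove hardness for mixed problems with totally unimodular matrices, but over general polyhedra with fractional right-hand sides.

We settle this question for M1. Our main result, Theorem 8, gives (a) a general solution for every MILPC, (b) a polynomial algorithm when $\Delta\le2$, and (c) NP-hardness when $\Delta=3$. Part (a), with Theorems 1 and 2, adapts the classical arguments of [2, 8, 19]. The advance on earlier work lies in (b) and (c).

We begin by projecting out all the real variables at once. Let $A_1,A_2$ consist of the columns indexed by $J_1,J_2$. Using the Hermite Normal Form, find a unimodular $U$ with
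$$UA_2=\begin{pmatrix}H\\0\end{pmatrix},$$
where $H$ is $d\times d$. Let $W$ be the last $k$ rows of $U$, and $K$ the first $d$ columns of $U^{-1}$. The columns $w_1,\dots,w_n$ of $W$ generate $\mathbb Z^k$, and those of $K$ form a basis of $\mathbb Z^n\cap\ker W$. Define
$$\Lambda=WA_1\mathbb Z^k,\qquad D=|\mathbb Z^k/\Lambda|,\qquad \delta=\text{the largest absolute }k\times k\text{ minor of }W.$$
For $d=0$ take $W=I$ and $\det H=1$.

**Theorem 1** *Under the substitution $u=Ax-b$ we have $z=\lambda b+\lambda u$, and M1 is equivalent to*
$$\mathbf{M2}:\quad \text{Min }\lambda u\quad\text{subject to}\quad W(b+u)\in\Lambda,\quad u\in\mathbb R^n_+ .$$
*Moreover $D=|\det A|/|\det H|$, and $\delta|\det H|$ is the largest absolute $d\times d$ minor of $A_2$. In particular $D\le\Delta$ and $\delta\le\Delta$.*

**Proof.** The block form of $UA$ gives $|\det A|=|\det H|\,|\det WA_1|$. Hence $WA_1$ is nonsingular and $D$ is as stated. Since $W(b+u)=WA_1x_{J_1}$, this vector lies in $\Lambda$ exactly when $x_{J_1}$ is integer. By Jacobi's identity for $U$ and $U^{-1}$, each maximal minor of $W$ equals the complementary maximal minor of $K$, up to sign. Finally $A_2=KH$. ■

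We write $\lfloor u\rfloor$ and $\{u\}$ for componentwise integer and fractional parts. The incidence vector of a set $S$ is $\chi_S$, and $\lambda(S)=\lambda\chi_S$. The next proof is Gomory's irreducibility argument.

**Theorem 2** *M2 has an optimal solution $u$ such that $qu$ is integer for some integer $q$ with $1\le q\le\delta$, and*
$$\prod_i(1+\lfloor u_i\rfloor)\le\begin{cases}D&\text{if $u$ is integer,}\\ D/2&\text{otherwise.}\end{cases}$$

**Proof.** Adding large multiples of $D$ to the components of $-b$ gives a feasible point. The feasible set is closed and $\lambda>0$, so the optimal set is nonempty and compact. Let $u$ be its lexicographically least point. Then $u+v$ and $u-v$ cannot both be feasible for any $v\ne0$.

It follows that the columns $w_i$ with $u_i>0$ are linearly independent. Extend them to a basis $W_B$. As $Wu$ is integer, we may take $q=|\det W_B|$.

Consider the integer points $t$ with $0\le t\le\lfloor u\rfloor$, together with the points $t+\{u\}$ if $u$ is not integer. All lie between $0$ and $u$, and $W$ maps them into $\mathbb Z^k$. If two had images congruent modulo $\Lambda$, their difference $v$ would make both $u\pm v$ feasible. So there are at most $D$ of them. ■

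Now suppose $D=2$ and $\delta\le2$. Call a vector of $\mathbb Z^k$ *even* if it is in $\Lambda$, and *odd* otherwise. Let $E$ and $O$ index the even and odd columns of $W$. The set $O$ is nonempty because the columns generate $\mathbb Z^k$.

Call $S\subseteq E$ *admissible* if $\frac12W\chi_S$ is an odd vector of $\mathbb Z^k$. Let $\tau$ be the least value of $\lambda(S)$ over admissible sets, with $\tau=\infty$ if there are none.

**Theorem 3** *Let $D=2$, $\delta\le2$, and let $Wb$ be odd.*

*(i) The optimal value of M2 is $\min\{\min_{j\in O}\lambda_j,\ \tau/2\}$.*

*(ii) In polynomial time we can either show that $\tau=\infty$, or express $\tau$ as the value of*
$$\mathbf{M3}:\quad \text{Min }\lambda(S)\quad\text{subject to}\quad T\chi_S\equiv h\pmod 2,\quad S\subseteq E.$$
*Here $T$ is totally unimodular of full row rank $r$, $h$ is integer, and every $r\times r$ minor of $(T\ \ h)$ is at most 2 in absolute value. The solutions of the congruence are the admissible sets.*

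**Proof.** (i) A vector $u\ge0$ is feasible exactly when $Wu$ is an odd integer vector. So the unit vectors indexed by $O$ are feasible, as is $\frac12\chi_S$ for admissible $S$.

Take $u$ from Theorem 2. If it is integer, it is a unit vector indexed by $O$. Otherwise $q=2$ and $\lfloor u\rfloor=0$, so $u=\frac12\chi_S$ for some $S$. Since $W\chi_S\in2\mathbb Z^k\subseteq\Lambda$, the number $|S\cap O|$ is even. If it is zero, $S$ is admissible. If it is at least two, $\lambda u\ge\min_{j\in O}\lambda_j$.

(ii) Let $F$ be the real span of the even columns, and put
$$r=\dim F,\qquad \Gamma=\mathbb Z^k\cap F,\qquad \Gamma_0=\Lambda\cap F.$$
If $\Gamma=\Gamma_0$ then $\tau=\infty$. Otherwise $\Gamma_0$ has index 2 in $\Gamma$. Choose columns $W_P$ whose images form a basis of $\mathbb R^k/F$. For $v_1,\dots,v_r\in\Gamma$,
$$|\det(v_1,\dots,v_r,W_P)|=\rho\,|{\det}_\Gamma(v_1,\dots,v_r)|.\tag{1}$$
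Here $\det_\Gamma$ is taken in a lattice basis of $\Gamma$, and $\rho$ is the index of the image of $W_P\mathbb Z^P$ in $\mathbb Z^k/\Gamma$.

Apply (1) to any $r$ independent even columns. The left side is at most 2. The last factor is a nonzero even integer, since these columns lie in $\Gamma_0$. Hence that factor is 2 and $\rho=1$. Thus any $r$ independent even columns form a lattice basis of $\Gamma_0$, and
$$\mathbb Z^k=\Gamma\oplus W_P\mathbb Z^P .$$

The components in $\Gamma$ of the columns of $W$ generate $\Gamma$. So some column $w_j$ has an odd component $v$. Replacing $v$ by $w_j$ does not alter the left side of (1). Therefore $|\det_\Gamma|\le2$ for $v$ together with any $r-1$ even columns.

Fix $r$ independent even columns as a coordinate basis of $F$. Let $T$ hold the coordinates of all the even columns, and $h$ those of $2v\in\Gamma_0$. Then $T$ contains an identity matrix and has maximal minors $0,\pm1$, so it is totally unimodular. Determinants in these coordinates are $\pm\frac12\det_\Gamma$, which gives the bound on minors containing $h$.

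The odd vectors of $\Gamma$ form the coset $v+\Gamma_0$. Hence $S$ is admissible exactly when $T\chi_S\equiv h\pmod2$. All these steps need only linear algebra and Hermite Normal Forms. ■

For unrestricted $h$, M3 contains the maximum cut problem. We shall show that the bound on the minors of $(T\ \ h)$ makes it tractable. This needs some matroid terminology, for which see [14, 16].

A binary matroid $N$ is specified by its binary space of *cycles*, regarded as sets. The minimal nonempty cycles are its *circuits*, and each cycle is a disjoint union of circuits. A *signed* matroid also has a linear form $\sigma$ from its cycles to $GF(2)$. A cycle $C$ is *odd* if $\sigma(C)=1$. A *signature* is a set $S$ with $|S\cap C|\equiv\sigma(C)\pmod 2$ for every cycle $C$.

Deleting an element $e$ retains the cycles which avoid it. Contracting $e$, which must not be an odd loop, removes it from each cycle and preserves that cycle's parity. These operations produce the *signed minors*. *Odd-$K_5$* is the cycle matroid $M(K_5)$ with $\sigma(C)\equiv|C|$.

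If $N$ is regular, we can compute in polynomial time a totally unimodular matrix of full row rank whose rows span the cycles modulo 2. We call its real row space $V$ the *flow space*. The following facts are standard.

- $V$ is unique up to changing the signs of coordinates.
- The integer vectors of $V$ reduce modulo 2 to the cycles.
- The minimal supports of nonzero vectors in $V$ are the circuits. Each carries a $0,\pm1$ *circuit vector*, and these generate the integer vectors of $V$.

With M3 we associate the signed regular matroid whose cycles are the vectors $pT$ modulo 2, for $p\in\mathbb Z^r$, with $\sigma(pT)\equiv ph$. Its signatures are precisely the feasible sets of M3.

**Theorem 4** *The signed matroid associated with M3 has no odd-$K_5$ minor.*

**Proof.** Call a signed regular matroid *liftable* if its flow space carries a linear form $\beta$ such that

- on integer vectors, $\beta$ is integer and reduces modulo 2 to $\sigma$;
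- $|\beta(y)|\le2$ for every circuit vector $y$.

For M3 put $\beta(pT)=ph$. If $y=pT$ is a circuit vector, choose $r-1$ independent columns of $T$ on which $y$ vanishes, and one on which it does not. They form a unimodular matrix $T_B$, and $\pm p$ is a row of $T_B^{-1}$. By Cramer's rule, $\pm ph$ is an $r\times r$ minor of $(T\ \ h)$. So this signed matroid is liftable.

Liftability passes to signed minors. Deleting $e$, or contracting an even loop $e$, restricts $\beta$ to the vectors with $y_e=0$. Contracting a non-loop $e$ drops coordinate $e$, and this map is injective on $V$. Every circuit vector of the image comes from a circuit vector of $V$, and hence every integer vector comes from an integer vector. So $\beta$ carries over.

Suppose odd-$K_5$ were liftable. We may take its flow space to be the circulations on the vertices $0,1,\dots,4$. For distinct $i,j\ge1$, let $\beta_{ij}$ be the value of $\beta$ on the unit flow $0\to i\to j\to0$. This is odd, so $\beta_{ij}=-\beta_{ji}=\pm1$.

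The pairs with $\beta_{ij}=1$ form a tournament on four vertices. Every tournament has a directed Hamiltonian path, say $i_1,i_2,i_3,i_4$. The three corresponding triangle flows add up to the unit flow round the circuit $0,i_1,i_2,i_3,i_4$. On this circuit vector $\beta=3$, a contradiction. ■

We next use a result on clutters, which are families of mutually incomparable sets. The *blocker* $\mathrm{bl}(\mathcal C)$ consists of the minimal sets meeting every member of $\mathcal C$. Deleting an element discards the members containing it. Contracting it removes it from all members and retains the minimal sets. The clutter is *ideal* if
$$Q(\mathcal C)=\{\xi\ge0:\ \xi(C)\ge1\text{ for all }C\in\mathcal C\}$$
has integer vertices.

Let $L_7$ be the lines of the Fano plane, $O_5$ the odd circuits of $K_5$, and $Q_6$ the triangles of $K_4$. Let $\mathcal C^+$ be obtained by adding one common new element to all members of $\mathcal C$. We use the theorem of Cornuéjols and Guenin [5] in the following form.

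> The clutter of odd circuits of a signed binary matroid is ideal if it has no minor isomorphic to $L_7$, $O_5$, $\mathrm{bl}(O_5)$, $Q_6^+$ or $\mathrm{bl}(Q_6)^+$.

The passage from idealness to an algorithm follows the treatment of weakly bipartite graphs by Grötschel and Pulleyblank [10].

**Theorem 5** *Let $N$ be a signed regular matroid with no odd-$K_5$ minor, whose underlying matroid has no $R_{10}$ minor. Then its clutter $\mathcal C$ of odd circuits is ideal. For rational weights $\lambda\ge0$, the least weight of a signature is $\min\{\lambda\xi:\xi\in Q(\mathcal C)\}$, and such a signature can be found in polynomial time.*

**Proof.** If there is no odd circuit, take the empty signature. Assume there is one.

Every signature meets every odd circuit. Conversely, suppose $X$ meets every odd circuit. Then $\sigma$ vanishes on cycles avoiding $X$, so $\sigma(C)$ is a linear function of $C\cap X$. Hence $X$ contains a signature. Thus $\mathrm{bl}(\mathcal C)$ consists of the minimal signatures.

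Suppose one of the five listed clutters, $\mathcal C'$, is a minor of $\mathcal C$. The clutter operations agree with the signed matroid operations, except that contracting an odd loop gives the trivial clutter $\{\emptyset\}$. So $\mathcal C'$ is the clutter of odd circuits of a signed minor $N'$.

The cycle space of $N'$ contains the span $Z$ of $\mathcal C'$. It is orthogonal to the span $Z'$ of the symmetric differences of pairs of members of $\mathrm{bl}(\mathcal C')$, since these members are signatures. We have:

| $\mathcal C'$ | Elements | $\dim Z$ | $\dim Z'$ | Matroid with cycle space $Z$ |
|---|---|---|---|---|
| $L_7$ | 7 | 4 | 3 | $F_7$ |
| $\mathrm{bl}(Q_6)^+$ | 7 | 4 | 3 | $F_7$ |
| $Q_6^+$ | 7 | 3 | 4 | $F_7^*$ |
| $\mathrm{bl}(O_5)$ | 10 | 5 | 5 | $R_{10}$ |
| $O_5$ | 10 | 6 | 4 | $M(K_5)$ |

To check the table, note that $\mathrm{bl}(L_7)=L_7$. The blockers of $Q_6$ and $O_5$ are the complements of the nonempty cuts of $K_4$ and $K_5$. Also $\mathrm{bl}(\mathcal C^+)$ is $\mathrm{bl}(\mathcal C)$ together with the new element as a singleton.

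In each row the dimensions add up to the number of elements, so $N'$ has cycle space exactly $Z$. The first three rows contradict regularity. The fourth is excluded by hypothesis. In the fifth, $N'$ is odd-$K_5$. Therefore $\mathcal C$ is ideal, and the vertices of $Q(\mathcal C)$ are the incidence vectors of minimal signatures.

By the ellipsoid method [9], an optimal vertex can be found in polynomial time if, for any rational $\xi\ge0$, we can find an odd circuit of least $\xi$-weight. Let $T'$ be a totally unimodular matrix of full row rank generating the flow space. Choose an integer $h'$ with $\sigma(pT')\equiv ph'$, and solve
$$\text{Min}\ \sum_j\xi_j\big(2s_j-(pT')_j\big)\quad\text{subject to}\quad s\ge0,\quad s\ge pT',\quad ph'\text{ odd},\quad p,s\text{ integer}.$$
For given $p$ the minimum is $\sum_j\xi_j|(pT')_j|$. Every odd circuit gives a solution of its own weight. Conversely, $pT'$ modulo 2 is an odd cycle, and splitting it into circuits yields an odd circuit of no greater weight.

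The inequalities have a totally unimodular matrix of full column rank. Remove the parity condition by substituting $p=p_0+p'L$, where $p_0h'$ is odd and the rows of $L$ form a basis of $\{p\text{ integer}:ph'\text{ even}\}$. Since $|\det L|=2$, all maximal minors become $0$ or $\pm2$. By [1], a pure integer programme whose matrix has full column rank and maximal minors at most 2 in absolute value is solvable in polynomial time. ■

Section 2 shows that $R_{10}$ does arise, and that the LP formula can then fail. We deal with it by decomposition, in the manner of Grötschel and Truemper [11]. The point needing care is that the subproblems must remain free of odd-$K_5$.

**Theorem 6** *In a signed regular matroid $N$ with no odd-$K_5$ minor and nonnegative rational weights, a signature of least weight can be found in polynomial time.*

**Proof.** Components can be treated separately, and those with at most ten elements by enumeration. A 3-connected regular matroid with an $R_{10}$ minor is $R_{10}$ itself (Seymour [15]). So Theorem 5 covers all larger 3-connected cases.

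Suppose $N$ is connected but not 3-connected. In polynomial time we can write it as a 2-sum of connected regular matroids $N_1,N_2$, with $N_1$ 3-connected [14, 16]. They have ground sets $E_i\cup\{e\}$, where $|E_i|\ge2$. The cycles of $N$ are the sets $C_1\triangle C_2$, where $C_i$ is a cycle of $N_i$, and both or neither contain $e$.

Fix a signature $\Sigma$ of $N$. For $\varepsilon\in\{0,1\}$, let $N_i^\varepsilon$ be $N_i$ with parity $|C\cap\Sigma|+\varepsilon|C\cap\{e\}|$. Let $\tau_i(\varepsilon)$ be the least weight of a signature of $N_i^\varepsilon$ contained in $E_i$. One exists since $e$ is not a loop. We make two observations.

(A) *For $S_i\subseteq E_i$, the set $S_1\cup S_2$ is a signature of $N$ if and only if, for a common $\varepsilon$, each $S_i$ is a signature of $N_i^\varepsilon$.* Sufficiency follows by adding parities. For necessity, the form $|C\cap(S_i\triangle\Sigma)|$ modulo 2 vanishes on cycles of $N_i$ avoiding $e$. It is therefore a multiple of $|C\cap\{e\}|$. A pair of cycles through $e$ shows that the multipliers for $i=1,2$ agree.

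(B) *If $N_i$ has a circuit $C$ through $e$ with $|C\cap\Sigma|\equiv\varepsilon$, then $N_{3-i}^\varepsilon$ is isomorphic to a signed minor of $N$.* Delete $E_i\setminus C$ and contract all but one element of $C\setminus\{e\}$.

Call side $i$ *balanced* if, for some $\varepsilon_i$, the signed matroid $N_i^{\varepsilon_i}$ has no odd cycle. This is tested by linear algebra. In a connected binary matroid the circuits through a given element span the cycle space (Lehman [13]). So on an unbalanced side, $|C\cap\Sigma|$ takes both parities on circuits through $e$. On a balanced side it always has parity $\varepsilon_i$.

We now compute both $\tau_i(0)$ and $\tau_i(1)$ for one side $i$.

- *If side 2 is balanced, take $i=2$.* Then $\tau_2(\varepsilon_2)=0$. For the other parity we need a cheapest $S_2$ such that $S_2\cup\{e\}$ is orthogonal to all cycles of $N_2$. Minimise $\sum_{j\ne e}\lambda_j|y_j|$ over the flow space of the dual of $N_2$, subject to $y_e=1$. This is a totally unimodular LP, and an integer optimum reduced modulo 2 gives the required set.
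- *If side 2 is unbalanced, take $i=1$.* By (B), neither $N_1^0$ nor $N_1^1$ has an odd-$K_5$ minor. Both are 3-connected, so they can be solved as in the first paragraph. Give $e$ a weight exceeding the total of the others, so that it is not used.

Choose $\varepsilon$ minimising $\tau_i(\varepsilon)$, taking $\varepsilon=\varepsilon_i$ if side $i$ is balanced. In either case (B) shows that $N_{3-i}^\varepsilon$ is a signed minor of $N$. Give its element $e$ the weight $\tau_i(1-\varepsilon)-\tau_i(\varepsilon)\ge0$.

For $S\subseteq E_{3-i}$, the set $S\cup\{e\}$ is a signature of $N_{3-i}^\varepsilon$ exactly when $S$ is a signature of $N_{3-i}^{1-\varepsilon}$. By (A), the optimum for $N$ is therefore $\tau_i(\varepsilon)$ plus the optimum for $N_{3-i}^\varepsilon$, and an optimal set can be recovered.

We are left with one problem of the same kind, with fewer elements. Neither the total weight nor the common denominator of the weights has increased. Repeating the step gives a polynomial algorithm. ■

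We now show that the bound 2 cannot be raised, unless P = NP.

**Theorem 7** *Computing the optimal value of M1 is NP-hard when $\Delta=3$. For each fixed $D\ge2$ it is also NP-hard on instances with that value of $D$ and with $\delta\le3$.*

**Proof.** Take a graph with $\nu$ vertices, $m\ge1$ edges and three terminals $0,1,2$. Let $\kappa$ be the least number of edges whose removal separates the terminals from each other. Computing $\kappa$ is NP-hard (Dahlhaus et al. [6]). Edges between terminals must always be removed, so assume there are none.

Introduce real variables $\theta$, $p_v$ for each non-terminal $v$, and $s_e$ for each edge $e$. Introduce an integer variable $x_e$ for each edge. Orient the edges arbitrarily, and abbreviate
$$p_0=0,\qquad p_1=\theta,\qquad p_2=-\theta,\qquad f_e=p_v-p_w+x_e\quad(e=vw).$$
The constraints are
$$3\theta\ge1,\qquad p_v\ge0\ \ (v\text{ non-terminal}),\qquad s_e\ge0,\qquad s_e-f_e\ge0 .$$
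Their matrix $A$ is square and triangular, with determinant $\pm3$. Give the four types of constraint the multipliers $m$, $1/(2\nu)$, $1$, $1$, and put $c=\lambda A$.

Appending rows or columns which are unit vectors, up to sign, does not change $\Delta$. So consider only the first row and the rows $s_e-f_e$, in the columns $\theta,p_v$. In the latter rows, the $p_v$ columns belong to a directed incidence matrix, and the $\theta$ column is the difference of two further columns of that matrix. Minors avoiding the first row are therefore at most 2 in absolute value. Those using it are $0$ or $\pm3$. Hence $\Delta=3$.

The objective of M2 is
$$\lambda u=m(3\theta-1)+\frac1{2\nu}\sum_{v\text{ non-terminal}}p_v+\sum_e(2s_e-f_e).$$
Let $\|a\|$ be the distance from $a$ to the nearest integer. Minimising over $s_e$ and $x_e$ turns $2s_e-f_e$ into $\|p_v-p_w\|$.

We claim that for $\theta\ge\frac13$,
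$$m(3\theta-1)+\sum_{e=vw}\|p_v-p_w\|\ge\kappa/3.\tag{2}$$
Reducing $\theta$ to $\frac13$ raises the sum by at most $m(\theta-\frac13)$, so we may assume $\theta=\frac13$. Place the vertices at the points $p_v$ of the circle $\mathbb R/\mathbb Z$. Cut it at $\alpha,\alpha+\frac13,\alpha+\frac23$, with $\alpha$ uniform in $(0,\frac13)$. The terminals lie in different arcs. An edge $vw$ joins different arcs with probability at most $3\|p_v-p_w\|$. Taking expectations proves (2).

Conversely, set $\theta=\frac13$ and give the non-terminals the values $0,\frac13,\frac23$ according to an optimal cut. This costs less than $(\kappa+1)/3$. So the optimum of M2 lies in $[\kappa/3,(\kappa+1)/3)$, and it determines $\kappa$.

For the second statement, add an integer variable $x_0$. Replace $3\theta\ge1$ by
$$3\theta-Dx_0\ge1,\qquad\theta\ge0,$$
with multipliers $2m$ and $3m$. Now $|\det A|=D$. The real columns contain a $d\times d$ identity matrix and still have subdeterminants at most 3. By Theorem 1 the group has order $D$, and $\delta\le3$.

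If $x_0\le-1$, the first surplus is at least 1, and the cost is at least $2m\ge m+\kappa/3$. If $x_0\ge0$, then $\theta\ge\frac13$, and (2) gives the same lower bound $m+\kappa/3$. The previous solution, with $x_0=0$, costs less than $m+(\kappa+1)/3$. Again the optimum determines $\kappa$. ■

We can now state the general solution. For $v\in\mathbb Z^k$ let
$$\pi(v)=\min\{\lambda t:\ t\in\mathbb Z^n_+,\ v+Wt\in\Lambda\}.$$
This is a pure group problem of order $D$. Let
$$Y=\bigcup_{q=1}^{\delta}\Big\{0,\frac1q,\dots,\frac{q-1}q\Big\}^d,$$
where $\delta$ may be replaced by any known upper bound.

**Theorem 8** *(a) The optimal value of M1 is*
$$\mathbf{M4}:\quad z=\lambda b+\min_{y\in Y}\Big(\lambda\{Ky\}+\pi\big(Wb+W\{Ky\}\big)\Big).$$
*If $y$ and $t$ attain the minima, then $x=A^{-1}(b+\{Ky\}+t)$ is optimal. The gap $z-\lambda b$ depends on $b$ only through $Wb$ modulo $\Lambda$. Its values on all $D$ classes can be tabulated in time polynomial in the input length, $D$ and $\delta^{d+1}$.*

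*(b) If $D\le2$ and $\delta\le2$, and in particular if $\Delta\le2$, then M1 is solvable in polynomial time. If $Wb\in\Lambda$ then $z=\lambda b$. Otherwise*
$$z=\lambda b+\min\Big\{\min_{j\in O}\lambda_j,\ \frac\tau2\Big\}.$$
*If, in addition, $\tau$ is finite and the matroid of the even columns of $W$ has no $R_{10}$ minor, then*
$$\tau=\max\Big\{\sum_C\mu_C:\ \mu\ge0,\ \sum_{C\ni j}\mu_C\le\lambda_j\ \ (j\in E)\Big\},\tag{3}$$
*where $C$ ranges over the odd circuits associated with M3.*

*(c) For every fixed bound of 3 or more on $\Delta$, M1 is NP-hard.*

**Proof.** (a) Since $WK=0$, the vector $W\{Ky\}=-W\lfloor Ky\rfloor$ is integer. So each term of M4 is the cost of a feasible vector $u=\{Ky\}+t$.

Conversely, take $u$ and $q$ from Theorem 2. As $Wu\in\mathbb Z^k=W\mathbb Z^n$, we have $u=t'+Ky$ with $t'$ integer. Then $K(qy)$ is integer. Since $K$ is a basis of $\mathbb Z^n\cap\ker W$, so is $qy$. Reducing $y$ modulo 1 gives a member of $Y$ with $\{u\}=\{Ky\}$. Also $\lfloor u\rfloor$ is feasible for the corresponding group problem. This proves the formula.

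All values of $\pi$ are shortest path lengths in a network with $D$ nodes and $nD$ arcs. Since $|Y|\le\delta^{d+1}$, the time bound follows.

(b) By Theorem 1, $\Delta\le2$ implies $D,\delta\le2$. If $Wb\in\Lambda$, take $u=0$. Otherwise $D=2$, and Theorem 3 gives the formula and reduces the computation to M3. Theorems 4 and 6 solve M3 in polynomial time.

The matroid associated with M3 is dual to that of the even columns, and $R_{10}$ is self-dual. So (3) follows from Theorem 5 and LP duality.

(c) This is Theorem 7. ■

For $d=0$, or more generally $\delta=1$, M4 has a single term and is the classical group problem. The classification by $\Delta$ is complete. In terms of the finer pair $(D,\delta)$, we leave open the case $\delta=2$ with fixed $D\ge3$.

## 2 A Numerical Example

We take the data of the example in [18], but allow $x_2$ to be real:

$$\begin{aligned}\text{Min }\ z=-x_1+x_2+x_3&\\ 8x_1-12x_2-2x_3&\ge3\\ 4x_1-x_2-2x_3&\ge2\\ -12x_1+4x_2+6x_3&\ge13,\qquad x_1,x_3\in\mathbb Z.\end{aligned}$$

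Here $\lambda=(\frac14,9,\frac{13}4)$ and $\lambda b=61$. We may take
$$K=\begin{pmatrix}-12\\-1\\4\end{pmatrix},\qquad W=\begin{pmatrix}1&-12&0\\0&4&1\end{pmatrix},\qquad WA_1=\begin{pmatrix}-40&22\\4&-2\end{pmatrix}.$$
Thus $D=8$ and $\delta=12$. The conditions of M2 say that, for some positive odd integer $\ell$,
$$4u_2+u_3=\ell,\qquad u_1-12u_2\equiv\ell+2\pmod4 .$$

If $\ell\ge3$, the cost is at least $27/4$. If $\ell=1$, then $u_2\le\frac14$ and $u_1=12u_2-1+4i$ for an integer $i\ge0$. The cost is then $3-u_2+i$. So the unique optimum is
$$u=(2,\tfrac14,0),\qquad x=(55,\ 19\tfrac34,\ 99),\qquad z=63\tfrac34 .$$
In M4 this is $y=\frac34$, $t=(2,0,0)$. The best feasible integer correction is $u=(3,0,1)$, giving $z=65$. Hence Theorem 6 of [18], whose correction terms are integers, cannot produce the mixed optimum.

A second example shows that (3) needs its hypothesis on $R_{10}$. Let $W$ be the $0,1$ vertex–edge incidence matrix of $K_5$, with one unit column appended. Let $\Lambda$ be the integer vectors with even coordinate sum, and let $Wb$ be odd. These data come from a model M1: take for $A_2$ a basis of $\mathbb Z^{11}\cap\ker W$, and choose an integer $A_1$ such that $WA_1$ is a basis of $\Lambda$.

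Here $D=2$. Also $\delta=2$, because $K_5$ has no two vertex-disjoint odd circuits. Give each edge multiplier 1, and the last column multiplier 2. The admissible sets are the edge sets of odd size with all degrees even. So $\tau=3$ and $z=\lambda b+\frac32$.

The odd circuits associated with M3 form $\mathrm{bl}(O_5)$, and each has at least four elements. The right side of (3) is therefore at most $10/4<3$.

## 3 A Geometrical Interpretation

Projecting out the real variables maps the simplex $\{u\ge0:\lambda u\le\rho\}$ onto the polytope
$$\rho\cdot\operatorname{conv}\{0,\ w_1/\lambda_1,\ \dots,\ w_n/\lambda_n\}\subseteq\mathbb R^k .$$
The gap $z-\lambda b$ is the least $\rho$ for which this polytope meets the translated lattice $\Lambda-Wb$.

In the pure case the $w_j$ form a lattice basis, so the point of contact has integer coefficients. In the mixed case the $w_j$ still generate $\mathbb Z^k$, but those belonging to a single face need not generate all the lattice points in their span. This is the source of fractional correction terms. When $D=2$, $\delta\le2$ and $Wb$ is odd, a first point of contact is either an odd column or half the sum of some even columns.

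Under the hypotheses of (3), the convex hull of the feasible correction vectors is
$$\{u\ge0:\ u(O)+2u(C)\ge1\ \text{ for every odd circuit }C\}.$$
Indeed, this polyhedron contains the unit vectors indexed by $O$ and the vectors $\frac12\chi_S$ for admissible $S$. For any point of it, put $\alpha=\min\{1,u(O)\}$. Theorem 5 gives
$$\lambda u\ge\alpha\min_{j\in O}\lambda_j+(1-\alpha)\tau/2 .$$
So this polyhedron and the convex hull have the same minimum for every rational $\lambda>0$. Both are rational polyhedra with recession cone $\mathbb R^n_+$, and hence they coincide. In this case the disjunction over correction terms is replaced by one system of linear inequalities.
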